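# Universal guarantees for sequential experimental design via noise stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a greedy policy for *goal-oriented Bayesian experimental design*, where noisy linear measurements of a Gaussian vector θ are chosen adaptively in order to predict a quantity f(θ). The policy competes with the Bayes-optimal adaptive policy for every covariance and every square-integrable f. No rule with bounded lookahead can do this. Our policy scores an experiment by how much it reduces the *noise sensitivity* of f under the posterior.

After O(k³(1+s)²/ε) experiments its mean squared error is at most opt_k + ε·Var(f). Here opt_k is the error of the best k-step adaptive policy and s is the signal-to-noise ratio of one experiment. The budget does not depend on the dimension, the number of available experiments, or the regularity of f. For bounded f the policy runs in polynomial time with black-box access to f. We extend the result to mixtures of Gaussians, with logarithmic dependence on the number of components.

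The approach comes from the decision tree learner of Blanc, Gupta, Lange, and Tan. The main new tool is an OSSS-type inequality for adaptive, correlated Gaussian measurements.

## 1 Introduction

Experiments are often run to answer one question about a large unknown object. One may want the failure probability of a structure, the shortest path through a network with uncertain costs, or the location of the maximum of a function. The standard approach places a Gaussian process prior on the object and chooses each measurement in light of the earlier ones. The best policy for a given budget solves a dynamic program over beliefs, and the cost of solving it directly grows exponentially with the horizon [HS12, HM16].

**Design heuristics with bounded lookahead.** In practice the dynamic program is cut off, usually after one step. Expected information gain [Lin56], entropy search [HS12], stepwise uncertainty reduction [BBG19], and Bayesian algorithm execution with output-based information gain [NWE21] all work this way.

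Call a rule an *ℓ-lookahead rule* if its only access to the target f is through the joint laws, under the current belief, of f(θ) and the outcomes of at most ℓ further experiments. This includes rules that ignore f, such as uncertainty sampling and information gain about θ.

**Bounded lookahead is not enough.** One would like to know that replacing the dynamic program by something tractable costs little. We state this as follows.

> Is there an efficient policy that, for *every* Gaussian prior, *every* target f, and every k, nearly matches the best k-step adaptive policy, using a number of experiments that is polynomial in k and independent of the dimension? (♦)

The parity obstruction familiar from decision tree learning shows that no ℓ-lookahead rule is such a policy. Let θ ∼ N(0, I_d), let experiment i return θ_i + N(0,1), and let f(θ) = ∏_{i∈S} sign(θ_i) with |S| = ℓ+1.

Averaging r = 200(ℓ+1)² measurements of θ_i gives the wrong sign with probability arctan(r^{−1/2})/π. So k = 200(ℓ+1)³ experiments achieve squared error at most 4(ℓ+1)/(π√r) < 0.1.

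However, until a coordinate of S has been measured, f(θ) is a uniform sign independent of any ℓ further outcomes. Up to that moment the input to the rule does not depend on S. For a random S, the rule therefore touches S within K steps with probability at most K(ℓ+1)/d. Hence for some S its error is at least 1 − K(ℓ+1)/d, whatever its tie-breaking.

**Prior work: linear targets and finite hypothesis spaces.** For linear f, the posterior variance does not depend on the outcomes, so the problem is one of subset selection. Greedy selection can then be analyzed through approximate submodularity [DK11, BBKT17, CR17].

Guarantees against adaptive policies are known when θ takes n values [GKR10, CHKK15, CHK17]. The closest is due to Chen, Hassani, and Krause [CHK17]. They allow any target and binary tests with independent noise, and they compete with a policy of smaller error while losing a factor polylogarithmic in n. Their algorithm enumerates the n values. Discretizing a d-dimensional Gaussian makes n exponential in d, so the algorithm becomes inefficient and its budget depends on d.

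For nonlinear targets of Gaussian processes there are consistency theorems [BBG19], and there are numerical approximations to the dynamic program [HM16, FIMR21]. To our knowledge, (♦) has remained open.

### 1.1 Our contributions

We answer (♦) affirmatively for noisy linear experiments.

1. *A criterion that detects interactions without lookahead.* Draw two strongly correlated samples from the posterior. Our policy runs the experiment that would most increase the agreement of f on the two samples. This carries the key idea of Blanc, Gupta, Lange, and Tan [BGLT20] from decision tree induction over to Gaussian beliefs.

2. *An OSSS inequality for correlated measurements.* The analysis of [BGLT20] rests on the inequality of O'Donnell, Saks, Schramm, and Servedio [OSSS05], which concerns queries to independent coordinates. Our experiments are arbitrarily correlated, and the direction that one of them reveals depends on all the earlier ones. We bound what any adaptive policy learns by influences computed before the policy starts (Theorem 4).

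3. *Priors with unknown hyperparameters.* We extend the guarantee to finite mixtures of Gaussians with arbitrary means and covariances. For learning the mixture component, it turns out to be enough to score *pairs* of experiments.

### 1.2 Formal statements of the policy and the main results

**Model.** The unknown is θ ∼ N(m₀, Σ₀) in ℝ^d, and 𝒜 ⊂ ℝ^d is a finite set of experiments. Running a ∈ 𝒜 returns ⟨a,θ⟩ + η, with fresh noise η ∼ N(0,1). Experiments may be repeated. Other noise levels are handled by rescaling a. We fix s > 0 such that

$$a^\top\Sigma_0a\le s\qquad\text{for all }a\in\mathcal A.$$

For example, consider point evaluations of a Gaussian process on any finite domain, with marginal variances at most 1 and noise variance σ². Then s = 1/σ² works for every kernel.

The target is a measurable f: ℝ^d → ℝ^p with E|f(θ)|² < ∞, where |·| is the Euclidean norm. We write Var(f) = E|f − Ef|².

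**Notation and terminology.** A *k-step policy* T runs k experiments, each a measurable function of the earlier outcomes. We also write T for its transcript. Let

$$\mathrm{error}_f(T)=\mathbb E\,\big|f(\theta)-\mathbb E[f(\theta)\mid T]\big|^2 ,$$

and let opt_k be the infimum of this over k-step policies. Randomization does not lower opt_k, since one can fix the best seed.

> **StabilizingDesign**_f(K, δ)
>
> Set (m, Σ) = (m₀, Σ₀). Repeat K times:
>
> 1. *Score.* For each a ∈ 𝒜, let u = Σa / √(1 + aᵀΣa) and
>
>    score(a) = E⟨f(θ′), f(θ″)⟩,
>
>    where θ′, θ″ are jointly Gaussian, each with law N(m, Σ), with cross-covariance (1−δ)Σ + δuuᵀ.
>
> 2. *Measure.* Run an experiment of highest score, and replace N(m, Σ) by the posterior.

**Theorem 1 (Main result).** *Let k ≥ 1, δ = 1/(1+ks), and B = 2k³(1+s)². Let G_K be the transcript of* StabilizingDesign_f(K, δ).

*(a) For every K,*

$$\mathrm{error}_f(G_K)\le \mathrm{opt}_k+\frac{B}{K}\,\mathrm{Var}(f).$$

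*(b) For α, ε ∈ (0,1), a budget of K = O(B(1/α + log(1/ε))) gives*

$$\mathrm{error}_f(G_K)\le(1+\alpha)\,\mathrm{opt}_k+\varepsilon\,\mathrm{Var}(f).$$

*(c) Suppose f is the one-hot encoding of a label Y(θ) with any finite number of values. If some k-step policy guesses Y with probability q, then the most probable label given G_K is correct with probability at least q − √(B/K).*

In the parity example, Theorem 1 gives error 0.2 after a number of experiments that does not depend on d. Lookahead rules need Ω(d/(ℓ+1)).

**Theorem 2 (Mixture priors).** *Let c ∈ {1,…,N} be random, with entropy H(c) ≤ ln N. Given c, let θ ∼ N(m_c, Σ_c), where aᵀΣ_c a ≤ s for all c and all a ∈ 𝒜. Let |f| ≤ 1 and ε ∈ (0,1). The policy of Section 6 has error at most opt_k + ε after*

$$O\!\left(\frac{k^3(1+s)^2}{\varepsilon}+\frac{k^4(1+s)^2H(c)}{\varepsilon^2}\right)$$

*experiments.*

**Remark (Estimating the scores).** A score is a single Gaussian expectation, so no nested sampling is needed. Suppose |f| ≤ 1, and estimate each score from n = ⌈8K² ln(2|𝒜|)⌉ sampled pairs. By Hoeffding's lemma, the largest estimation error has expectation at most √(2 ln(2|𝒜|)/n). So the score of the chosen experiment is within 1/K of the best, in expectation.

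Section 5 shows that (a) then holds with excess error 2B/K, and (c) with √(2B/K). Counting evaluations of f, arithmetic operations, and Gaussian samples at unit cost, the running time is poly(d, p, |𝒜|, K). The policy of Theorem 2 is also polynomial in N.

### 1.3 Other related work

The use of noise sensitivity as a potential comes from noisy-influence regularity lemmas [OSTW10, Jon16]. Combining it with the OSSS inequality for a smoothed target is the idea of [BGLT20]. Blanc, Lange, and Tan obtained a query-efficient version for uniform bits, with a cubic increase in depth [BLT22]. They also used influences to design strategies for priced queries [BLT21]. These works concern exact queries to independent bits, and they give error O(opt) + ε or a similar constant-factor guarantee.

The OSSS inequality has been extended to increasing functions under monotonic measures [DRT19]. It has also been applied to Gaussian fields by querying independent blocks of the underlying white noise [MV20]. Our targets are not monotone, and our policies cannot observe the white noise.

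The influences below form the gradient outer product matrix of a smoothed function, which De, Mossel, and Neeman use for dimension reduction [DMN21]. Estimating sensitivity from coupled samples is standard for Sobol indices [Sob01].

Regret bounds for Gaussian process optimization [SKKS10] have a different benchmark, the true maximum, and they depend on the information capacity of the kernel.

## 2 Preliminaries

**Gaussian updates.** Suppose the belief is N(m, Σ) and experiment a returns w. The posterior is

$$N(m+u\zeta,\ \Sigma-uu^\top),\qquad u=\frac{\Sigma a}{\sqrt{1+a^\top\Sigma a}},\qquad \zeta=\frac{w-\langle a,m\rangle}{\sqrt{1+a^\top\Sigma a}}. \tag{1}$$

Given the past, the *innovation* ζ is N(0,1). If Σ is invertible, the new covariance also equals (Σ⁻¹ + aaᵀ)⁻¹. Covariances only decrease, so aᵀΣa ≤ s at all times.

**Whitening.** Under the belief N(m, Σ), write θ = m + Σ^{1/2}x with x ∼ N(0, I), and view f as a function of x. After subtracting the known number ⟨a,m⟩, experiment a becomes the experiment Σ^{1/2}a, whose squared length is at most s. Policies remain policies, and scores and errors are unchanged. So it suffices to prove statements about a single belief for N(0, I).

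**Smoothing.** For δ ∈ (0,1), write x = z + √δ ξ, with independent z ∼ N(0, (1−δ)I) and ξ ∼ N(0, I). Let f_δ(z) = E_ξ f(z + √δ ξ). This function is smooth, and differentiating the Gaussian kernel gives

$$\partial_vf_\delta(z)=\delta^{-1/2}\,\mathbb E_\xi\big[\langle v,\xi\rangle f(z+\sqrt\delta\,\xi)\big]. \tag{2}$$

**Definition (Noisy influence).** The δ-noisy influence of v ∈ ℝ^d is Inf_v(f) = E|∂_v f_δ(z)|².

By (2) this is finite. It equals vᵀMv for a positive semidefinite matrix M. Under a general belief, the influence of an experiment means its influence in whitened coordinates.

**Standard inequalities.** We use the Gaussian Poincaré inequality: Var(h(ζ)) ≤ E|h′(ζ)|² for ζ ∼ N(0,1) and continuously differentiable h: ℝ → ℝ^p.

We write d_H(P,Q)² = ∫(√dP − √dQ)² for the squared Hellinger distance. It is at most KL(P‖Q), and it does not increase when the same map is applied to both distributions. We write TV for total variation distance.

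## 3 Experiments stabilize the target

**Definition (Noise sensitivity under a belief).** For μ = N(m, Σ), let

$$\mathrm{NS}_\delta(f,\mu)=\tfrac12\,\mathbb E|f(\theta')-f(\theta'')|^2,$$

where θ′, θ″ are jointly Gaussian, each with law μ, with cross-covariance (1−δ)Σ. Let Gain(a) be the expected decrease in NS_δ(f, μ) when a is run and μ is replaced by the posterior.

In whitened coordinates, the two samples share z and use independent copies of ξ. Thus NS_δ(f, μ) = E|f|² − E|f_δ(z)|², and

$$0\le \mathrm{NS}_\delta(f,\mu)\le \mathrm{Var}_\mu(f). \tag{3}$$

The next lemma is the Gaussian counterpart of the stability gain formula in [Jon16, BGLT20].

**Lemma 3 (Stability gained from one experiment).** *The difference score(a) − Gain(a) does not depend on a. Moreover,*

$$\mathrm{Gain}(a)\ \ge\ \frac{\delta}{1+s}\,\mathrm{Inf}_a(f)\ \ge\ 0.$$

*Proof.* We may assume that μ = N(0, I), so that u = a/√(1+|a|²).

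Draw the outcome of a, and then draw the correlated pair from the posterior (1). Averaged over the outcome, this pair is jointly Gaussian with marginals N(0, I) and cross-covariance

$$uu^\top+(1-\delta)(I-uu^\top)=(1-\delta)I+\delta uu^\top .$$

This is the pair that defines the score. So the expected posterior noise sensitivity is E|f|² − score(a), and

$$\mathrm{Gain}(a)=\mathrm{score}(a)-\mathbb E|f_\delta(z)|^2 .$$

This proves the first claim.

For the second, split ξ = uζ + ξ′, with independent ζ ∼ N(0,1) and ξ′ ∼ N(0, I − uuᵀ). Two copies of x that share (z, ζ) and use independent copies of ξ′ have cross-covariance (1−δ)I + δuuᵀ. Hence score(a) = E|E[f | z, ζ]|², and

$$\mathrm{Gain}(a)=\mathbb E\,\big|\mathbb E[f\mid z,\zeta]-\mathbb E[f\mid z]\big|^2\ \ge\ \mathbb E\,\big|\mathbb E[\zeta f\mid z]\big|^2 .$$

The inequality is Cauchy–Schwarz in ζ, for fixed z.

Since E[ζ | z, ξ] = ⟨u, ξ⟩, equation (2) gives E[ζf | z] = √δ ∂_u f_δ(z). Therefore Gain(a) ≥ δ Inf_u(f) = δ Inf_a(f)/(1+|a|²). ∎

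## 4 Some experiment always makes progress

We now show that if any k-step policy learns something about f, then some single experiment has a large noisy influence.

**Theorem 4 (OSSS inequality for Gaussian experiments).** *Let x ∼ N(0, I), and let T be a k-step policy whose experiments a₁,…,a_k are arbitrary vectors with |a_t|² ≤ s. If δ ≤ 1/(1+ks), then*

$$\mathbb E\,\big|\mathbb E[f\mid T]-\mathbb Ef\big|^2\ \le\ 2k\cdot\mathbb E\sum_{t=1}^k \mathrm{Inf}_{a_t}(f).$$

The proof in [OSSS05] resamples the queried coordinates one at a time. We resample the innovations instead, and then compare their directions with the experiments themselves.

*Proof.* Let F_t be the σ-algebra of the first t outcomes, and let N(m_t, Σ_t) be the posterior given F_t. (Within this proof, m₀ = 0 and Σ₀ = I.) Let u_t and ζ_t be as in (1). Then a_t, u_t, and Σ_t are F_{t−1}-measurable, while ζ_t is independent of F_{t−1}. We have

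$$m_t=\sum_{r\le t}u_r\zeta_r,\qquad \Sigma_t=I-\sum_{r\le t}u_ru_r^\top=\Big(I+\sum_{r\le t}a_ra_r^\top\Big)^{-1}\succeq\delta I. \tag{4}$$

Let ω ∼ N(0, I) and ζ′₁,…,ζ′_k ∼ N(0,1) be independent of each other and of T. For 0 ≤ t ≤ k, define

$$R_t=\sum_{r>t}u_r\zeta_r+(\Sigma_k-\delta I)^{1/2}\omega,\qquad z_t=\sum_{r\le t}u_r\zeta'_r+R_t .$$

*The two endpoints.* Given T, we have z₀ ∼ N(m_k, Σ_k − δI). Adding independent N(0, δI) noise to z₀ produces the posterior, so E[f_δ(z₀) | T] = E[f | T]. Thus smoothing costs nothing.

Given T, the vector z_k is a centered Gaussian with covariance (I − Σ_k) + (Σ_k − δI) = (1−δ)I. So E[f_δ(z_k) | T] = Ef. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\,\big|\mathbb E[f\mid T]-\mathbb Ef\big|^2\le k\sum_{t=1}^k\mathbb E\,|f_\delta(z_{t-1})-f_\delta(z_t)|^2. \tag{5}$$

*The law of the remainder.* We claim that R_t ∼ N(0, Σ_t − δI) given F_t. This is clear for t = k. Suppose it holds for some t ≥ 1. The matrix Σ_t is F_{t−1}-measurable, so this conditional law does not depend on ζ_t. In other words, R_t and ζ_t are independent given F_{t−1}.

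It follows that, given F_{t−1}, the vector R_{t−1} = u_tζ_t + R_t is a centered Gaussian with covariance u_tu_tᵀ + Σ_t − δI = Σ_{t−1} − δI. The claim follows by downward induction.

*One step.* Condition on F_{t−1}, which fixes u₁,…,u_t. Let W = Σ_{r<t} u_rζ′_r + R_t, so that

$$z_{t-1}=W+u_t\zeta_t,\qquad z_t=W+u_t\zeta'_t .$$

By the previous step, W, ζ_t, and ζ′_t are independent. The vector W is a centered Gaussian with covariance

$$(I-\Sigma_{t-1})+(\Sigma_t-\delta I)=(1-\delta)I-u_tu_t^\top .$$

So z_{t−1} ∼ N(0, (1−δ)I), whatever the history. The Poincaré inequality in ζ_t, applied for each fixed W, gives

$$\mathbb E\big[|f_\delta(z_{t-1})-f_\delta(z_t)|^2\mid F_{t-1}\big]\le 2\,\mathbb E\big[|\partial_{u_t}f_\delta(z_{t-1})|^2\mid F_{t-1}\big]=2\,u_t^\top Mu_t. \tag{6}$$

*From innovations to experiments.* The direction u_t need not be parallel to any experiment, so we compare the sums. Let Γ = Σ_t a_ta_tᵀ. By (4),

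$$\sum_t u_tu_t^\top=I-(I+\Gamma)^{-1}\preceq\Gamma .$$

Since M ⪰ 0, every transcript satisfies Σ_t u_tᵀMu_t ≤ Σ_t a_tᵀMa_t. Combining this with (5) and (6) proves the theorem. ∎

**Corollary 5 (Progress of the best experiment).** *Let δ = 1/(1+ks). Under any Gaussian belief with aᵀΣa ≤ s on 𝒜, every k-step policy T satisfies*

$$\mathbb E\,\big|\mathbb E[f\mid T]-\mathbb Ef\big|^2\le B\cdot\max_{a\in\mathcal A}\mathrm{Gain}(a).$$

*Proof.* Whiten, and apply Theorem 4 and Lemma 3. The resulting factor is 2k²(1+s)(1+ks) ≤ B. ∎

## 5 Proof of Theorem 1

Let μ_t be the belief of our policy after t experiments. Put

$$e_t=\mathrm{error}_f(G_t),\qquad \Phi_t=\mathbb E\,\mathrm{NS}_\delta(f,\mu_t).$$

The sequence e_t is nonincreasing, e₀ = Var(f), and 0 ≤ Φ_t ≤ e_t by (3).

Fix a k-step policy T. For the analysis, run T from its first step on the same θ, with fresh noise, after our policy has taken t steps. Given G_t, this is a k-step policy under the belief μ_t. By Lemma 3 our next experiment maximizes the gain, so Corollary 5 gives

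$$D_t:=\mathbb E\,\big|\mathbb E[f\mid G_t,T]-\mathbb E[f\mid G_t]\big|^2\le B\,(\Phi_t-\Phi_{t+1}). \tag{7}$$

By orthogonality of conditional expectations, e_t − D_t is the error given both transcripts. This is at most error_f(T). Taking the infimum over T,

$$e_t-\mathrm{opt}_k\le B\,(\Phi_t-\Phi_{t+1}).$$

Sum this over the L times t,…,t+L−1. Using monotonicity of the errors and Φ_t ≤ e_t, we get

$$e_{t+L}\le \mathrm{opt}_k+\frac BL\,e_t\qquad\text{for all }t\ge0,\ L\ge1. \tag{8}$$

**Part (a).** Take t = 0 and L = K in (8).

**Part (b).** Apply (8) with L = ⌈2B⌉, a total of ⌈log₂(1/ε)⌉ times. The error falls to at most 2 opt_k + ε Var(f). One more application, with L = ⌈2B/α⌉, gives error at most (1+α) opt_k + ε Var(f).

**Part (c).** Here Var(f) ≤ 1, so by (7) some t < K has D_t ≤ B/K. Given any data, the best probability of guessing Y is the largest coordinate of the conditional mean of f. The largest coordinate is a 1-Lipschitz function of a vector.

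The success probability given (G_t, T) is at least q. So the success probability given G_t is at least q − √D_t. It cannot be smaller given G_K. ∎

**Estimated scores.** If the chosen score is within 1/K of the best in expectation, then the right side of (7) increases by B/K. For |f| ≤ 1, the average of D₀,…,D_{K−1} is then at most 2B/K. This proves the remark in Section 1.2.

**Remark (Not knowing k).** Use the weighted sum of the scores for δ = 2^{−j}, j ≥ 1, with weights 1/(j(j+1)). Take the same weighted sum of noise sensitivities as the potential. It still satisfies (3), and all gains are nonnegative. Keeping only the term j = ⌈log₂(1+ks)⌉ gives Corollary 5 with 2j(j+1)B in place of B. So one policy satisfies Theorem 1 for all k at once, at the price of a factor O(log²(2+ks)).

## 6 Proof of Theorem 2

The posterior is always a mixture of N Gaussians satisfying the same bound s. In this section π, m_c, and Σ_c denote its current weights, means, and covariances. We keep δ = 1/(1+ks).

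Write Gain_c and Inf^c for gains and influences under component c. For a, b ∈ 𝒜, possibly equal, let P_c^{ab} be the law of their two outcomes under component c. Define

$$\tau=\max_a\ \mathbb E_{c\sim\pi}\,\mathrm{Gain}_c(a),\qquad \nu=\max_{a,b}\ \mathbb E_{c,c'\sim\pi}\,d_H\big(P_c^{ab},P_{c'}^{ab}\big)^2,$$

where c and c′ are independent. The Hellinger distances are between bivariate Gaussians and have a closed form.

**The policy.** In each round, compute both maximizers under the current belief. Run the experiment attaining τ, and then the pair attaining ν.

We first show that when ν is small, no short policy learns the component.

**Lemma 6.** *For every k-step policy T there is a distribution Q on transcripts such that*

$$\beta:=\mathrm{TV}\big(\mathrm{Law}(c,T),\ \pi\otimes Q\big)\le15\,k^2(1+s)\sqrt\nu .$$

*Proof.* We build one Gaussian model that is close to most components on each pair of experiments, and then compare likelihoods.

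*The reference model.* For univariate Gaussians with means y, y′ and variances v, v′,

$$d_H^2=2-2\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{1/2}\exp\Big(-\frac{(y-y')^2}{4(v+v')}\Big).$$

Bounding each of the two factors by 1 in turn gives

$$d_H^2\ge\frac{(v-v')^2}{2(v+v')^2},\qquad d_H^2\ge\min\Big\{1,\frac{(y-y')^2}{4(v+v')}\Big\}. \tag{9}$$

Let κ_c(a,b) = aᵀΣ_c b. If w, w′ are the outcomes of a, b, then under component c,

$$4\kappa_c(a,b)=\mathrm{Var}(w+w')-\mathrm{Var}(w-w').$$

Both variances are at most 4(1+s). Applying the first bound of (9) to w + w′ and to w − w′ gives

$$(\kappa_c(a,b)-\kappa_{c'}(a,b))^2\le32(1+s)^2\,d_H(P_c^{ab},P_{c'}^{ab})^2 .$$

So the positive semidefinite kernel κ̄ = E_c κ_c satisfies

$$\mathbb E_c\,(\kappa_c(a,b)-\bar\kappa(a,b))^2\le16(1+s)^2\nu. \tag{10}$$

The second bound of (9), applied to w, gives E_{c,c′} min{1, ⟨a, m_c − m_{c′}⟩²} ≤ 8(1+s)ν. Fixing the best c′ separately for each a, we obtain numbers m̄(a) with

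$$\mathbb E_c\min\{1,(\langle a,m_c\rangle-\bar m(a))^2\}\le8(1+s)\nu. \tag{11}$$

Let Q be the law of T when its outcomes are values of a Gaussian process on 𝒜 with mean m̄ and kernel κ̄, plus fresh N(0,1) noise.

*The likelihood ratio.* Fix a transcript with experiments a₁,…,a_k and outcome vector w. Define

$$C=I+(\kappa_c(a_i,a_j))_{ij},\qquad \bar C=I+(\bar\kappa(a_i,a_j))_{ij},\qquad D=C-\bar C,$$

$$r=(w_i-\bar m(a_i))_i,\qquad \Delta=(\langle a_i,m_c\rangle-\bar m(a_i))_i,\qquad \rho_c^2=\|D\|_F^2+|\Delta|^2 .$$

By (10) and (11), E_c min{1, ρ_c²} ≤ 24k²(1+s)²ν. So for every transcript,

$$\mathbb E_{c\sim\pi}\min\{1,\rho_c\}\le5k(1+s)\sqrt\nu. \tag{12}$$

In either model, the density of the transcript is the product of the one-step predictive densities. It therefore equals the Gaussian density for the fixed design a₁,…,a_k. In particular, X = rᵀC̄⁻¹r is the sum of the squared innovations of the reference model, and E_Q X = k.

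Let L_c be the density of the transcript under component c relative to Q. Put v = C̄⁻¹r. Since C̄ ⪰ I, we have |v|² ≤ X. Substituting r − Δ = Cv − (Dv + Δ) gives

$$-2\ln L_c=-v^\top Dv-2v^\top\Delta+(Dv+\Delta)^\top C^{-1}(Dv+\Delta)+\ln\frac{\det C}{\det\bar C}.$$

Since C ⪰ I, the third term is at most ρ_c²(|v|²+1). By concavity of ln det, the last term is at most tr(C̄⁻¹D) ≤ √k ρ_c. So when ρ_c ≤ 1,

$$-2\ln L_c\le\rho_c\big(2|v|^2+2|v|+1+\sqrt k\big)\le3\rho_c(X+k).$$

We have 1 − L_c ≤ min{1, −ln L_c}. Hence, whether or not ρ_c ≤ 1,

$$(1-L_c)_+\le\tfrac32\min\{1,\rho_c\}\,(X+k).$$

Finally, β = E_{π⊗Q}(1 − L_c)₊. Average over c using (12), and then over Q. ∎

**Lemma 7.** *If |f| ≤ 1, then every k-step policy T satisfies*

$$\mathbb E\,\big|\mathbb E[f\mid T]-\mathbb Ef\big|^2\le10B\tau+26\beta .$$

*Proof.* Let f̄_c = E[f | c], and let V_c = 2k Σ_t Inf^c_{a_t}(f).

Define a policy T_c that follows T until the next experiment would push the running sum in V_c above 1. From then on it runs the experiment a = 0. Its own sum is at most min{1, V_c}, and it agrees with T whenever V_c ≤ 1.

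Apply Theorem 4 to T_c under component c, and use |f| ≤ 1 on the event V_c > 1. Averaging over c gives

$$\mathbb E\,\big|\mathbb E[f\mid c,T]-\bar f_c\big|^2\le\mathbb E\min\{1,V_c\}+4\Pr[V_c>1]\le5\,\mathbb E\min\{1,V_c\}.$$

Under π ⊗ Q the experiments are independent of c, so Lemma 3 gives E_{π⊗Q} V_c ≤ Bτ. Changing measure, the right side above is at most 5(Bτ + β).

Next, |E[f̄_c | T] − Ef| ≤ 2 TV(Law(c | T), π). The expectation of this total variation distance equals TV(Law(c,T), π ⊗ Law(T)), which is at most 2β. Hence

$$\mathbb E\,\big|\mathbb E[\bar f_c\mid T]-\mathbb Ef\big|^2\le8\beta .$$

Write E[f | T] − Ef as the sum of E[f − f̄_c | T] and E[f̄_c | T] − Ef. Using Jensen's inequality on the first term, the mean square of the sum is at most 10(Bτ + β) + 16β. ∎

*Proof of Theorem 2.* Run R rounds, and let τ_t and ν_t be the two maxima at the start of round t.

Consider the expected noise sensitivity of f under the posterior given both the transcript and c. It starts at most 1 and stays nonnegative. The first experiment of round t lowers it by Eτ_t. By Lemma 3, the other two do not raise it. So Σ_t Eτ_t ≤ 1.

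For the chosen pair (a,b), let P̄ = E_c P_c^{ab}. The information that its outcomes give about c is

$$\mathbb E_c\,\mathrm{KL}(P_c^{ab}\,\|\,\bar P)\ \ge\ \mathbb E_c\,d_H(P_c^{ab},\bar P)^2\ \ge\ \nu_t/4,$$

where the last step is the triangle inequality. The three outcomes of the round give at least as much information. By the chain rule, Σ_t Eν_t ≤ 4H(c).

Now argue as in Section 5, with Lemmas 6 and 7 in place of Corollary 5. The error at the start of round t is at most

$$\mathrm{opt}_k+10B\,\mathbb E\tau_t+390\,k^2(1+s)\,\mathbb E\sqrt{\nu_t}.$$

Average over the rounds, and use monotonicity of the error and concavity of the square root. The final error is at most

$$\mathrm{opt}_k+\frac{10B}{R}+780\,k^2(1+s)\sqrt{\frac{H(c)}{R}} .$$

Choosing R to make both terms at most ε/2 proves the theorem. If the first experiment of each round is selected by sampling, to expected accuracy 1/R, the bound increases by only 10B/R. ∎

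## 7 Conclusion and discussion

For Gaussian priors and noisy linear experiments, a polynomial increase in the budget removes the need to plan ahead, whatever the target. The policy can remain greedy, provided that the quantity it reduces is the noise sensitivity of the target. Three questions remain.

1. *What is the right overhead?* We do not claim that k³ is optimal. One factor of k counts the experiments of the competing policy, one comes from Cauchy–Schwarz in (5), and one comes from the smoothing scale. Our bounds also grow with s, and they say nothing about noiseless experiments.

2. *Other observation models?* The proof of Theorem 4 uses the fact that the posterior covariance is known before the outcome is seen. This fails for binary responses and pairwise comparisons. Is there a version for Gaussian process classification?

3. *Other losses?* Theorem 1 covers squared error and the identification of a label. It does not give a dimension-free guarantee for the simple regret of Bayesian optimization. Which losses admit a guarantee of the form (♦)?
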